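\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\re{\mathrm{Re}\,}
\def\cE{\mathcal{E}}

\title{Adaptive L-tests for high dimensional independence:\\ efficiency against every correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-type, max-type, $L_q$, thresholding, higher criticism and $L$-tests of mutual independence are all nondecreasing functions of the ordered squared sample correlations. For normal data and an arbitrary correlation matrix, we determine how many observations the best test of this kind needs. We then show that one weighted combination of $L$-tests matches it: whenever any such test is consistent with $n$ observations, even one designed with knowledge of the alternative, the combination is consistent with $(1+\varepsilon)n$ observations. The factor $1+\varepsilon$ cannot be replaced by any sequence tending to one. Below the consistency threshold we obtain the exact asymptotic power envelope, by proving that these tests cannot tell the sample correlations from an i.i.d.\ sample. No condition is placed on the spectrum or the support of the correlation matrix, and the dimension may grow exponentially in a small power of the sample size.
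\end{abstract}

\section{Introduction}

Whether the coordinates of a $p$-dimensional random vector are mutually independent is a basic question of multivariate analysis. For normal data it asks whether the correlation matrix $R$ is the identity. When $p$ is large and the variables have no natural order, the usual approach is to compute the $p(p-1)/2$ sample correlations and to reject if they are collectively too large.

The available tests differ in how they measure largeness. Sum-type tests add all squared correlations (Schott, 2005), and max-type tests keep the largest one (Jiang, 2004; Cai and Jiang, 2011). Adaptive tests combine the two (Li and Xue, 2015; Feng et al., 2022). Following the mean test of Ma, Feng and Wang (2024), Zhao and Ma (2026) proposed the $L$-statistics $T_k$, the sums of the $k$ largest squared correlations, and combined them over a dyadic range of $k$. They derived null limits for fixed $k$ and for $k$ proportional to $p^2$. In their simulations the combination was at or near the top at every sparsity level. This raises a question that null limits cannot answer: can any other way of aggregating the ordered correlations do appreciably better, against any alternative?

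Earlier power results treat one statistic or one family of alternatives at a time. Dense alternatives are studied by Cai and Ma (2013), Leung and Shao (2019) and Hansen, Ploberger and Tong (2026). For rare and weak signals in the two-sample covariance problem, Chen, Guo and Qiu (2019) find the detection boundary of a multi-level thresholding test under a mixing condition. When $n$ is polynomially smaller than $p^2$, part of their boundary lies above the boundary for independent data of Ingster (1997) and Donoho and Jin (2004). Closest in aim is the work of Kock and Preinerstorfer (2023), who construct a test that is consistent whenever some $L_q$-norm test is, in a sequence model with independent coordinates.

The obstacle to a general answer is the dependence among sample correlations. The entries of a Wishart matrix are close to independent normal variables in total variation only if $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). For larger $p$, null limits are known for the extremes (Heiny, Mikosch and Yslas, 2021) and for the bulk empirical process (Jiang and Pham, 2025). A bound on the power of all tests must control all ranks jointly, and must do so under the alternative.

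This paper answers the question for all \emph{monotone tests}, that is, all nondecreasing functions of the ordered squared correlations. First, we prove that below an explicit threshold every monotone test behaves as if the sample correlations were i.i.d. Second, we deduce the exact power envelope in that range. Third, we prove that above the threshold a weighted combination of $L$-tests is consistent, however strong the dependence. As far as consistency is concerned, this one test therefore has asymptotic relative efficiency one against the best monotone test at every $R$. Fourth, we show that this form of optimality cannot be sharpened.

Section 2 states the results, Section 3 works out examples, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Monotone tests and L-tests}

Let $X_1,\ldots,X_n$ be i.i.d.\ $N_p(\mu,\Sigma)$ with positive variances and correlation matrix $R=(\rho_{ij})$. We test $H_0:R=I_p$ at a fixed level $\alpha\in(0,1)$. The alternative $R=R_n$ is any sequence of correlation matrices, singular ones included. Throughout we assume
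\begin{equation}\label{A}
\min(n,p)\to\infty,\qquad \log p\le n^{c_0},
\end{equation}
where $c_0>0$ is a small absolute constant that we do not optimize. Write
\[
N=p(p-1)/2,\qquad L=\log p,\qquad d=n-1,\qquad \theta_{ij}=\sqrt d\,\rho_{ij}.
\]
The standard normal density, distribution function and upper $\alpha$-quantile are $\gamma$, $\Phi$ and $z_\alpha$.

Let $\hat\rho_{ij}$ be the sample correlations. A \emph{monotone test} rejects with probability $\phi\{(\hat\rho_{ij}^2)_{i<j}\}$, where $\phi:[0,1]^N\to[0,1]$ is measurable, symmetric, and nondecreasing in each argument. Examples are the tests based on any symmetric norm of the correlations, on thresholded sums, on one-sided higher criticism, and on
\[
T_k=\text{the sum of the $k$ largest values of }n\hat\rho_{ij}^2 .
\]
The class is closed under Bonferroni, Fisher and Cauchy combination of $p$-values computed from fixed reference distributions. Its power envelope is
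\[
\beta^*(n,R)=\sup\{\E_R\phi:\ \phi\text{ monotone},\ \E_{H_0}\phi\le\alpha\}.
\]
The test in this supremum may depend on $R$.

The strength of an alternative is measured as follows. Put $h(t)=t^2/2-(t-\sqrt L)_+^2$ for $0\le t\le2\sqrt L$, and $h(t)=\infty$ for $t>2\sqrt L$. Define
\begin{equation}\label{Psi}
\Psi(x,R)=\frac1p\sum_{i<j}\Big[\exp\{h(\sqrt x\,|\rho_{ij}|)\}-1\Big],\qquad n^*(R)=\inf\{x>0:\Psi(x,R)\ge1\}.
\end{equation}
The exponent $h$ is the one that governs sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014).

\subsection{Weak alternatives}

Our first result removes the dependence among the sample correlations.

\begin{theorem}\label{t1}
Suppose $\Psi((1+\varepsilon)n,R)=O(1)$ for some fixed $\varepsilon>0$. Let $\tilde\rho_1^2,\ldots,\tilde\rho_N^2$ be i.i.d., with law equal to the average of the $N$ marginal laws of the $\hat\rho_{ij}^2$. Then
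\[
\sup_{\phi\ \mathrm{monotone}}\big|\E_R\,\phi\{(\hat\rho_{ij}^2)_{i<j}\}-\E\,\phi(\tilde\rho_1^2,\ldots,\tilde\rho_N^2)\big|\to0 .
\]
\end{theorem}

Under $H_0$ the hypothesis is trivially true. Every monotone statistic can therefore be calibrated with $N$ independent $\mathrm{Beta}(\frac12,\frac{n-2}2)$ variables. This covers $T_k$ for every sequence $k$, and every monotone combination of any number of them.

For the next result let $g_\theta(y)=e^{-\theta^2/2}\cosh(\theta y)$ and
\[
\bar g=\frac1N\sum_{i<j}g_{\theta_{ij}},\qquad \sigma^2(n,R)=N\int_{|y|\le2\sqrt L}\{\bar g(y)-1\}^2\gamma(y)\,dy .
\]

\begin{theorem}\label{t2}
Under the hypothesis of Theorem \ref{t1}, $\sigma(n,R)\le C\Psi(n,R)=O(1)$ and
\[
\beta^*(n,R)=\Phi\{\sigma(n,R)-z_\alpha\}+o(1).
\]
In particular, no monotone test is consistent.
\end{theorem}

\subsection{Adaptive procedures}

For $0\le i\le\lceil\log_2N\rceil$ put
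\[
k_i=\lceil2^{-i}N\rceil,\qquad \alpha_i=\frac{\alpha}{(i+1)(i+2)},
\]
and let $b_i$ be the upper $\alpha_i$-quantile of $T_{k_i}$ under $H_0$. This null law depends only on $(n,p)$. The \emph{weighted $L$-test} rejects if $T_{k_i}>b_i$ for some $i$. It is monotone and has level at most $\alpha$. It uses the statistics and the dyadic spacing of Zhao and Ma (2026), with summable Bonferroni weights in place of their equally weighted Cauchy combination. Denote its power by $\beta_L(n,R)$.

\begin{theorem}\label{t3}
Fix $\varepsilon\in(0,1)$ and let $R=R_n$ be arbitrary.

\noindent(i) If $\Psi((1-\varepsilon)n,R)\to\infty$, then $\beta_L(n,R)\to1$.

\noindent(ii) If $\beta^*(n,R)\to1$, then $\beta_L(\lceil(1+\varepsilon)n\rceil,R)\to1$.
\end{theorem}

Part (ii) is the main result of the paper. No monotone test has this property with a vanishing $\varepsilon$.

\begin{theorem}\label{t4}
Let $0\le\varepsilon_n\to0$, and let $\phi_n$ be any monotone level-$\alpha$ tests based on $\lceil(1+\varepsilon_n)n\rceil$ observations. There are correlation matrices $R_n$ with $\beta^*(n,R_n)\to1$ and $\limsup\E_{R_n}\phi_n\le\alpha$.
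\end{theorem}

Finally, $n^*=n^*(R)$ in \eqref{Psi} is the required sample size.

\begin{theorem}\label{t5}
Let $R\ne I_p$.

\noindent(i) If $n/n^*\to0$, then $\beta^*(n,R)\to\alpha$. If $n/n^*\to\infty$, then $\beta_L(n,R)\to1$.

\noindent(ii) Suppose $n^*\sum_{i<j}\rho_{ij}^2=o(p)$, and fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)n^*$, then $\beta^*(n,R)\to\alpha$. If $n\ge(1+\varepsilon)n^*$, then $\beta_L(n,R)\to1$.
\end{theorem}

\begin{remark}
The $b_i$ may also be computed from independent Beta variables. The level is then at most $\alpha+o(1)$ by Theorem \ref{t1}. The proof of Theorem \ref{t3} is unchanged, because it bounds $b_i$ only through the union bound and Chebyshev's inequality.
\end{remark}

\section{Examples}

We first take an $R$ with $s$ nonzero entries above the diagonal, all of absolute value $\rho$, in arbitrary positions. Solving \eqref{Psi} gives
\begin{equation}\label{ex}
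n^*\rho^2\sim\begin{cases}2\log(1+p/s),&s\ge\sqrt p,\\ (2\sqrt{\log p}-\sqrt{2\log s})^2,&s\le\sqrt p.\end{cases}
\end{equation}
By Theorem \ref{t5}(ii), this threshold is sharp for every $s=o(p)$. With $s=N^{1-b}$ and $n\rho^2=2r\log N$, it reads $r=b-\frac12$ for $\frac12<b\le\frac34$, and $r=(1-\sqrt{1-b})^2$ for $\frac34\le b\le1$. Thus the boundary for independent data is attained throughout the range \eqref{A}, with no mixing condition.

Next we compare with max-sum tests. Let $s=p^{1-a}$ with $0<a<\frac12$, and suppose
\[
n\rho^2\le(1-\varepsilon)\{2-\sqrt{2(1-a)}\}^2\log p .
\]
By Lemma \ref{l3} and a union bound, at a small fixed level neither the sum test nor the max test has limiting power above $1/4$. The weighted $L$-test needs only $n\rho^2\ge(1+\varepsilon)2a\log p$. The ratio of the two sample sizes is unbounded as $a\downarrow0$.

Last, the simulations of Zhao and Ma (2026) use an $m\times m$ block with entries $\rho^{|i-j|}$, where $\rho\to0$ as $m\to\infty$. By \eqref{scale} below, the entries at lags two and higher change $\Psi$ by a factor $1+O(\rho^2)$. Hence \eqref{ex} holds with $s=m-1$, although the block has $m(m-1)/2$ nonzero correlations.

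\section{Conclusion}

Among monotone tests, a weighted combination of $L$-tests needs asymptotically the fewest observations for consistency, at every correlation matrix. The comparison does not include tests that use the positions of the correlations, such as eigenvalue or scan tests, which can gain from structure in $R$ (Arias-Castro, Bubeck and Lugosi, 2015). We have not determined the power inside the window of vanishing relative width that separates Theorems \ref{t2} and \ref{t3}. Non-normal data, permutation calibration and rank correlations also remain to be treated.

\section{Appendix}

We call the indices $1,\ldots,p$ vertices, and write $e=ij$ for a pair of them. The $\hat\rho_{ij}$ are jointly distributed as the cosines between the columns $x_1,\ldots,x_p\in\mathbb R^d$ of a matrix with i.i.d.\ $N(0,R)$ rows. Put
\[
Y_e=\sqrt d\,\hat\rho_e,\qquad U=\sum_e\theta_e^2,\qquad F=\|R-I\|_F=(2U/d)^{1/2},\qquad \tau=2\sqrt L .
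\]
A pair is \emph{weak} if $|\theta_e|\le L^{-1/2}$ and \emph{strong} otherwise. There are at most $LU$ strong pairs. A function $f$ is \emph{admissible} if it is even and $0\le f(y)\le1+y^2$. For such $f$ we set $[f]=\int f\gamma+p^{-10}$.

Inequalities are asserted for large $n$ and $p$. The constants $C,c>0$ may depend on $\alpha$, $\varepsilon$ and the $O(1)$ bounds in the hypotheses. Exponents in $L^{O(1)}$ are absolute, and $c_0$ is taken so small that these factors are dominated by the fixed powers of $n$ that occur.

Since $h'(t)=\min(t,\tau-t)$, for $0\le t\le t'\le\tau$ we have
\begin{equation}\label{h}
h(t)\le\frac{t^2}2,\qquad h(t')-h(t)\ge\frac{(t'-t)^2}4,\qquad h(t)=\max_{0\le y\le\tau}\Big\{\frac{y^2}4-\frac{(y-t)^2}2\Big\}.
\end{equation}
We use Schwarz's lemma in this form: an even holomorphic function bounded by $K$ on $|\theta|\le r$ differs there from its value at $0$ by at most $2K|\theta|^2/r^2$.

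\subsection{Technical tools}

The first lemma is a saddlepoint approximation in the manner of Daniels (1954), carried out for complex correlations. Cauchy's estimates will turn it into bounds that can be summed over all pairs, however large $p$ is.

\begin{lemma}\label{l1}
Let $H$ be a set of pairs among $v\le16$ vertices. Let $\mathcal D$ be the set of complex symmetric $v\times v$ matrices $R$ with unit diagonal such that
\[
|\rho_e|<2n^{-1/4}\ \ (e\notin H),\qquad |\re\theta_e|<n^{1/200},\ \ |\mathrm{Im}\,\theta_e|<3\ \ (e\in H).
\]
The density $q_R(y)$ of $(Y_e)_{e\in H}$ on $(-\sqrt d,\sqrt d)^H$ extends holomorphically to $R\in\mathcal D$, and
\[
\Big|q_R(y)-\prod_{e\in H}\gamma(y_e-\theta_e)\Big|\le n^{-1/5}\prod_{e\in H}\gamma(y_e-\re\theta_e)+\exp(-n^{1/200}).
\]
\end{lemma}

\begin{proof}
Let $V$ have coordinates $V_i=(|x_i|^2-d)/\sqrt{2d}$ for $i\le v$, and $V_{ij}=x_i^\top x_j/\sqrt d$ for $ij\in H$. Let the vector $\theta$ have the corresponding coordinates $0$ and $\theta_{ij}$. Let $\Theta(\zeta)$ be the symmetric matrix with diagonal entries $\sqrt2\zeta_i$, entries $\zeta_e$ on $H$, and zeros elsewhere. The moment generating function of $V$ is
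\[
M(\zeta)=\det\{I-\Theta(\zeta)R/\sqrt d\}^{-d/2}\exp\{-\sqrt d\,\tr\,\Theta(\zeta)/2\}.
\]
Take $\zeta=a+\mathrm iu$ with $|a|\le n^{1/100}$, and $R\in\mathcal D$. The matrix in the determinant equals $\{I-\mathrm i\Theta(u)/\sqrt d\}(I-E)$ with $\|E\|=O(n^{-1/4})$, uniformly in $u$. So the determinant has modulus at least $(1-Cn^{-1/4})(1+|u|^2/d)^{1/2}$. Hence $M$ is holomorphic on this convex domain, and for any fixed $c_1>0$ the integral of $|M|$ over $|u|\ge c_1\sqrt d$ is at most $e^{-cd}$.

For $|u|\le c_1\sqrt d$ with $c_1$ small, Taylor expansion gives
\[
\log M(\zeta)=\zeta^\top\theta+\zeta^\top\zeta/2+O(n^{-1/4}|\zeta|^2+n^{-1/2}|\zeta|^3).
\]
The error is $O(n^{-0.23})$ if $|u|\le n^{1/100}$, and is at most $|u|^2/8$ otherwise. Therefore
\[
\int\big|M(\zeta)-e^{\zeta^\top\theta+\zeta^\top\zeta/2}\big|\,du\le Cn^{-0.23}e^{a^\top\re\theta+|a|^2/2}.
\]
The inversion integral $f_R(w)=(2\pi)^{-v-|H|}\int e^{-\zeta^\top w}M(\zeta)\,du$ is holomorphic in $R$, and for real $R$ it is the density of $V$. By the identity theorem it does not depend on $a$. Put $z=w-\re\theta$. Choose $a=z$ if $|z|\le n^{1/100}$, and $a=z/|z|$ otherwise. With $\gamma$ denoting the multivariate normal density, the two choices give respectively
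\[
|f_R(w)-\gamma(w-\theta)|\le Cn^{-0.23}\gamma(z),\qquad |f_R(w)|\le Ce^{-|z|}.
\]

Now let $J_{ij}=\{(1+\sqrt{2/d}\,w_i)(1+\sqrt{2/d}\,w_j)\}^{1/2}$. A change of variables shows that $q_R(y)$ is the integral of $f_R\{(w_i),(J_ey_e)\}\prod_eJ_e$ over $w_i>-\sqrt{d/2}$. This formula defines the extension. Where $|(w_i)|$ and $|y-\re\theta|$ are at most $n^{1/100}/2$, the first bound applies, and replacing each $J_e$ by $1$ changes the normal density and the Jacobian by a factor $1+O(n^{-0.47})$. Elsewhere $|z|\ge n^{1/100}/3$. There the second bound shows that the contribution is at most $C\exp(-n^{1/100}/6)$, and the same holds for the normal density.
\end{proof}

By \eqref{A}, the additive error in Lemma \ref{l1} is smaller than any fixed power of $1/(np)$. Splitting the integral at $|y|=6\sqrt L$ gives $\int f(y)|\gamma(y-\theta)|\,dy\le C[f]$ for admissible $f$ and complex $|\theta|\le2L^{-1/2}$. So by Lemma \ref{l1} and Schwarz's lemma, a weak pair satisfies
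\begin{equation}\label{weak}
\E f(Y_e)\le C[f],\qquad |\E f(Y_e)-\E_{H_0}f(Y_e)|\le CL\theta_e^2[f].
\end{equation}
Below, $\E^{\rm ind}$ denotes expectation when the $Y_e$ keep their marginal laws but are made independent.

\begin{lemma}\label{l2}
Let $e_1,\ldots,e_m$, $m\le8$, be weak pairs, and let $H$ be the set they form. Suppose $|\rho_{ij}|\le n^{-1/4}/2$ for all distinct vertices $i,j$ of $H$. Let $f_1,\ldots,f_m$ be admissible, and let them be indicators if some pair is repeated. Call a vertex a leaf if it lies in $e_a$ for exactly one $a$. Put $w_e=\sqrt L|\theta_e|/2$ for $e\in H$, and $w_e=n^{1/4}|\rho_e|$ otherwise. Then
\[
\Big|(\E-\E^{\rm ind})\prod_{a=1}^m\{f_a(Y_{e_a})-\E f_a(Y_{e_a})\}\Big|\le Cn^{-1/5}\prod_{e\in H}\min_{a:e_a=e}[f_a]\ \sum_\Gamma\prod_{e\in\Gamma}w_e .
\]
The sum runs over the multigraphs $\Gamma$ on the vertices of $H$ with multiplicities at most two, all degrees even, and positive degree at every leaf.
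\end{lemma}

\begin{proof}
Regard the difference $\Delta$ on the left as a function of the correlations among the vertices of $H$. By Lemma \ref{l1} it is holomorphic on the polydisc $|\theta_e|\le2L^{-1/2}$ $(e\in H)$, $|\rho_e|\le n^{-1/4}$ $(e\notin H)$.

Let $F_e$ be the product of the centered factors belonging to $e$. On the polydisc, $\int|F_e(y)|\gamma(y-\re\theta_e)\,dy\le C\min_{a:e_a=e}[f_a]$. Lemma \ref{l1} approximates both expectations by $\prod_e\int F_e(y)\gamma(y-\theta_e)\,dy$. Hence $|\Delta|\le K:=Cn^{-1/5}\prod_e\min_a[f_a]$ on the polydisc. By Cauchy's estimates, the Taylor term with exponents $(r_e)$ is at most $K\prod_e w_e^{r_e}$ at the true correlations.

Replacing $x_i$ by $-x_i$ leaves $\Delta$ unchanged, so only terms of even degree at each vertex occur. Suppose all correlations at a leaf $j\in e_a$ vanish. Then $x_j$ is spherical and independent of the other columns, so $Y_{e_a}$ is independent of those columns and both expectations are zero. Hence only terms of positive degree at each leaf occur. Finally $w_e\le1/2$, so summing geometric series reduces each nonzero exponent to $1$ or $2$.
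\end{proof}

\begin{lemma}\label{l3}
Suppose $\max_e|\theta_e|\le3\sqrt L$. Let $f$ be admissible, let $\cE$ be any set of pairs, and put $S=\sum_{e\in\cE}f(Y_e)$.

\noindent(i) If all pairs in $\cE$ are weak, then $\var(S)\le\sum_{\cE}\E f^2(Y_e)+n^{-1/6}[f]^2(p+U)^2$.

\noindent(ii) In general, $\var(S)\le\sum_{\cE}\E f^2(Y_e)+n^{-1/6}\{(\E S)^2+1\}$.
\end{lemma}

\begin{proof}
For $e\ne e'$, Lemma \ref{l1} bounds the covariance of $f(Y_e)$ and $f(Y_{e'})$ by $Cn^{-1/5}\E f(Y_e)\E f(Y_{e'})+(np)^{-4}$. This gives (ii).

For (i) we use Lemma \ref{l2}. For pairs $ij$ and $ik$, each $\Gamma$ contains $jk$ twice, or both $ij$ and $ik$ twice, or the triangle. Its weight is thus at most $w_{jk}^2+w_{ij}^2w_{ik}^2$. We always have $w_e^2\le L\theta_e^2$, so these weights sum to at most $CL^2(pU+U^2)$.

For disjoint pairs, all four vertices are leaves. The simple edges of $\Gamma$ form a four-cycle, a triangle or the empty graph. By $xy\le x^2+y^2$, the weight of $\Gamma$ is at most the sum of the weights of the doubled perfect matchings and the doubled stars with three edges. The matchings contribute at most $CL^2U^2$ in total. A star has one edge in $H$ and two outside it. Since $1+\sum_{k\ne i}\rho_{ik}^2=(R^2)_{ii}\le\|R\|\le1+F$, the stars contribute at most $CLU(n^{1/2}F)^2\le CLU^2$.
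\end{proof}

\begin{lemma}\label{l4}
Consider at most $2p$ Gaussian columns as above, and sets $\cE_1,\ldots,\cE_m$, $m\le8$, of weak pairs, with union $\cE$. Suppose that for every vertex $i$,
\[
\sum_{j\ne i}\rho_{ij}^2\le n^{-1/2}/4,\qquad \sum_{j:ij\in\cE}\theta_{ij}^2\le L^{O(1)}.
\]
Let $f_a$ be even indicators with $p^2[f_a]\le Cs_a^2$, where $s_a\ge1$. Put $S_a=s_a^{-1}\sum_{e\in\cE_a}\{f_a(Y_e)-\E f_a(Y_e)\}$. Then $|(\E-\E^{\rm ind})S_1\cdots S_m|\le n^{-1/6}$.
\end{lemma}

\begin{proof}
Expand the product and apply Lemma \ref{l2}. Fix the pattern of coincidences among the vertices of $e_1,\ldots,e_m$, and fix $\Gamma$; there are boundedly many choices. The weights $w_e$ are at most $1$. They are also dominated by the entries $n^{1/4}|\rho_e|+\sqrt L|\theta_e|1\{e\in\cE\}$ of a symmetric matrix $\Omega$ with zero diagonal, whose rows have Euclidean norm at most $L^{O(1)}$.

We now sum over the vertex labels. Each nontrivial component of $\Gamma$ contains a cycle, where a double edge counts as a cycle. A cycle of length $r$ contributes at most $\tr\,\Omega^r\le\|\Omega\|_F^r\le(L^{O(1)}\sqrt p)^r$. Attach the remaining vertices of the component along a forest. Each contributes at most a row sum of $\Omega$, which is at most $L^{O(1)}\sqrt p$. An isolated vertex contributes $2p$, and no leaf is isolated.

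Let $m_1$ distinct pairs occur once and $m_2$ more than once. Assign $1/2$ to each endpoint of the former and $1$ to each endpoint of the latter. A leaf receives $1/2$ and any other vertex at least $1$, so the sum over labels is at most $L^{O(1)}p^{m_1+2m_2}$. It remains to note that $p[f_a]\le Cs_a$ and $p^2\min([f_a],[f_b])\le Cs_as_b$.
\end{proof}

\begin{lemma}\label{l5}
For disjoint vertex sets $A$ and $B$, let $K=R_{BA}R_{AA}^+R_{AB}$, where $+$ denotes the pseudoinverse. Then $\|K\|_F\le4F$.
\end{lemma}

\begin{proof}
Write $K=K_1+K_2$, where $K_1$ comes from the eigenvalues of $R_{AA}$ that are at least $1/2$. Then $\tr K_1\le2\|R_{AB}\|_F^2\le F^2$, and $K_2$ has rank at most $4F^2$. Also $0\preceq K_2\preceq K\preceq R_{BB}$. If $P$ projects onto the range of $K_2$, then $\tr K_2\le\tr(PR_{BB})\le4F^2+2F^2$. Thus $\|K\|_F^2\le\tr(KR_{BB})\le7F^2+F\|K\|_F$, which gives the claim.
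\end{proof}

Let $\ell_e$ be the density of $|Y_e|$ relative to its null law, extended to an even function, and put $\bar\ell=N^{-1}\sum_e\ell_e$. For functions, $\|\cdot\|$ is the norm of $L^2([-\tau,\tau],\gamma)$.

\begin{lemma}\label{l6}
Under the hypothesis of Theorem \ref{t1}, $\max_e|\theta_e|\le\tau$, $U=O(p)$, and the following hold.

\noindent(i) $\sum_e\Pr(|Y_e|>\tau)\to0$, and the strong pairs contribute at most $p^{-c}$ to this sum.

\noindent(ii) On $[-\tau,\tau]$, $\sum_{\rm strong}\ell_e\le p^{2-c}$ and $|\bar\ell-1|\le p^{-c}$. Moreover $\|\sum_{\rm strong}\ell_e\|\le CLp$.

\noindent(iii) $\sqrt N\|\bar\ell-\bar g\|\to0$ and $\sigma(n,R)\le C\Psi(n,R)$.
\end{lemma}

\begin{proof}
Write $t_e=|\theta_e|$ and $\lambda=\sqrt{1+\varepsilon}$. The hypothesis gives $\lambda t_e\le\tau$, and $h(t)\ge t^2/4$ gives $U=O(p)$. Hence $\sum_{\rm strong}e^{h(\lambda t_e)}\le CLp$. We claim that
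\begin{equation}\label{strong}
\sum_{\rm strong}e^{\tau t_e-t_e^2/2}\le p^{2-c}.
\end{equation}
A term with $t_e\le\sqrt L/4$ is at most $\sqrt p$. By \eqref{h}, any other term is at most $pe^{h(t_e)}\le p^{1-c}e^{h(\lambda t_e)}$. This proves \eqref{strong}. Part (i) follows from \eqref{weak} for weak pairs, and from \eqref{strong} and $\Pr(|Y_e|>\tau)\le Ce^{-(\tau-t_e)^2/2}$ for strong pairs.

On $[-\tau,\tau]$, Lemma \ref{l1} gives $\ell_e=g_{\theta_e}\{1+O(n^{-1/5})\}$. For weak pairs, Schwarz's lemma on $|\theta|\le2L^{-1/2}$ also gives
\[
|\ell_e-g_{\theta_e}|\le Cn^{-1/5}L\theta_e^2,\qquad|\ell_e-1|\le CL\theta_e^2 .
\]
For $y\ge0$ we have $g_t(y)^2\gamma(y)\le\exp\{y^2/2-(y-t)^2\}$. The exponent has second derivative $-1$, and its maximum on $[0,\tau]$ is $2h(t)$. So $\|g_t\|\le Ce^{h(t)}$. These bounds and \eqref{strong} give (ii), and also $\sqrt N\|\bar\ell-\bar g\|\le CLn^{-1/5}$.

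Using $\|g_t-1\|^2\le\cosh(t^2)-1$ when $t\le1$, we get $\|g_t-1\|\le C(e^{h(t)}-1)$ for all $t$. The triangle inequality now bounds $\sigma$.
\end{proof}

\begin{lemma}\label{l7}
Let $Z_0=0,Z_1,\ldots,Z_r$ be random variables. If $\E(Z_j-Z_i)^2\le v(j-i)$ for all $i<j$, then $\E\max_jZ_j^2\le Cvr\log^2(2r)$. If $\E(Z_j-Z_i)^4\le v(j-i)^2$ for all $i<j$, then $\E\max_jZ_j^4\le Cvr^2$.
\end{lemma}

\begin{proof}
These are standard; see M\'oricz (1976). Write $Z_j$ as a sum of at most one dyadic increment of each length. Bound the largest increment of each length by the $\ell_2$ or $\ell_4$ norm of all such increments, and apply Minkowski's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
Let $m(y)=\sum_e\Pr(|Y_e|>y)$, a decreasing bijection from $[0,\sqrt d]$ onto $[0,N]$. Put $\xi_e=m(|Y_e|)$, and let $\tilde\xi_e$ be i.i.d.\ uniform on $[0,N]$, independent of the data. A monotone test is a symmetric nonincreasing function of $\xi$. Its value at the i.i.d.\ sample of the theorem has the law of the same function of $\tilde\xi$. We shall couple $\xi$ and $\tilde\xi$ so that their order statistics differ by less than a deformation of $[0,N]$ that no test can detect.

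For an interval $I\subset[0,N]$ let $f_I(y)=1\{m(|y|)\in I\}$ and $\Lambda(I)=\sum_{\rm strong}\Pr(\xi_e\in I)$. By construction, $\sum_e\Pr(\xi_e\in I)=|I|$. Lemma \ref{l6} and the Cauchy--Schwarz inequality give
\begin{equation}\label{m1}
p^2[f_I]\le C(1+|I|),\qquad\Lambda(I)\le p^{-c}(1+|I|),\qquad\Lambda(I)^2\le CL^2(1+|I|).
\end{equation}
Comparing each $\Pr(\xi_e\in I)$ with $\E_{H_0}f_I(Y_e)$ by \eqref{weak} and \eqref{m1}, we also get
\begin{equation}\label{m2}
\sum_e\big|\Pr(\xi_e\in I)-|I|/N\big|\le p^{-c}(1+|I|).
\end{equation}
Set $\delta=L^{-1}$, $\eta=L^{-10}$, $\kappa=\lceil L^{C_1}\rceil$ and $J=\lceil L^{C_2}\rceil$. The absolute constant $C_1$ is chosen large, and then $C_2$ much larger. Let $\omega(k)=\min(k,N-k)$.

\medskip\noindent\textit{Step 1.} We discard a few pairs. Split the vertices into $J$ groups of size at most $\lceil p/J\rceil$. Delete every $i$ with $\sum_{j\ne i}\theta_{ij}^2>J$. Then treat the groups in order. For group $l$, form the matrix $K$ of Lemma \ref{l5}, with $A$ the vertices kept in earlier groups and $B$ the remaining vertices of group $l$. Delete every $i\in B$ with $\sum_jK_{ij}^2>n^{-1/2}/8$. In all, at most $2U/J+CJF^2n^{1/2}\le Cp/J$ vertices are deleted.

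For $1\le l\le J$, let $\cE_l$ consist of the weak pairs of kept vertices in groups $1,\ldots,l$ that have an endpoint in group $l$. Let $\cE_0$ contain all other pairs. Then $|\cE_l|\le CN/J$ for $0\le l\le J$. Put $M(k)=\#\{e:\xi_e\le k\}$, and write
\[
M(k)-k=Z_0(k)+Z_+(k),
\]
where $Z_0$ and $Z_+$ are the centered counts over $\cE_0$ and its complement. A tilde marks the same objects for $\tilde\xi$.

Apply Lemma \ref{l3} separately to the weak and the strong pairs of $\cE_0$. By \eqref{m1} and \eqref{m2}, the number of $e\in\cE_0$ with $\xi_e\in I$ has mean and variance at most $C(1+|I|)/J$. Now use Lemma \ref{l7} on dyadic ranges starting from either end of $[0,N]$. Outside an event of probability at most $C(\kappa+L^3\delta^{-4})/J=o(1)$,
\begin{equation}\label{g1}
\omega(\xi_e)>\kappa\ \text{ for all }e\in\cE_0,\qquad|Z_0(k)|\le\delta^2\sqrt{\omega(k)}\ \text{ for all integers }k .
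\end{equation}
The same holds for $\tilde\xi$.

\medskip\noindent\textit{Step 2.} We discretize. Cut $[0,\kappa]$ and $[N-\kappa,N]$ into \emph{end cells} of length between $\delta^2/2$ and $\delta^2$. Cut $[\kappa,N-\kappa]$ at integers into \emph{middle cells} $I$ with $|I|\asymp\eta\,\omega(k)$ for $k\in I$. The number of middle cells is $B\le CL/\eta$.

Lemma \ref{l4}, applied to the kept vertices, gives $\E\{Z_+(j)-Z_+(i)\}^4\le C(j-i)^2$ for integers $i<j$. By Lemma \ref{l7}, outside an event of probability at most $CB\eta^2\delta^{-8}=o(1)$,
\begin{equation}\label{g2}
|Z_+(k)-Z_+(k')|\le\delta^2\sqrt{\omega(k)}\quad\text{for integers $k,k'$ in the same closed middle cell.}
\end{equation}
The same holds for $\tilde\xi$.

Let $S_l=(S_l',S_l'')$. The vector $S_l'$ lists the numbers of points $\xi_e$, $e\in\cE_l$, in the end cells. The vector $S_l''$ lists their centered numbers in the middle cells $I$, divided by $|I|^{1/2}$. Let $\mathcal F_l$ be generated by the kept columns in groups $1,\ldots,l$. We claim that for every monomial $Q$ of degree at most four,
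\begin{equation}\label{mom}
\E\big|\E\{Q(S_l)\mid\mathcal F_{l-1}\}-\E Q(\tilde S_l)\big|\le C(n^{-1/12}+p^{-c}).
\end{equation}

To prove this, draw a second copy of the kept columns of group $l$, conditionally independent of the first given $\mathcal F_{l-1}$. Let $S_l^*$ be the resulting copy of $S_l$. The earlier kept columns and the two copies are jointly Gaussian, and the cross-correlations of the two copies are the entries of $K$. By Step 1, this family satisfies the hypotheses of Lemma \ref{l4}. No pair is used in both $S_l$ and $S_l^*$, and the end counts have bounded means. Hence
\[
\E Q(S_l)=\E^{\rm ind}Q(S_l)+O(n^{-1/6}),\qquad\E Q(S_l)Q(S_l^*)=\{\E^{\rm ind}Q(S_l)\}^2+O(n^{-1/6}).
\]
Under independence, all coordinates have bounded moments of every fixed order. So $\E\{Q(S_l)\mid\mathcal F_{l-1}\}$ is within $Cn^{-1/12}$ of $\E^{\rm ind}Q(S_l)$ in $L^2$.

In the independent model, couple the cells containing $\xi_e$ and $\tilde\xi_e$ maximally, independently over $e$. By \eqref{m2}, each coordinate of $S_l-\tilde S_l$ then has second moment at most $Cp^{-c}$. H\"older's inequality completes the proof of \eqref{mom}.

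\medskip\noindent\textit{Step 3.} We couple $W=\sum_lS_l$ with $\tilde W=\sum_l\tilde S_l$, using Lindeberg's replacement method. Given a set $\mathcal A$ of values of $W$, put
\[
\mathcal A^+=\{(s',x):|x-s''|\le\delta^2\text{ for some }(s',s'')\in\mathcal A\}.
\]
For each integer vector $s'$, mollify in $x$ with a product kernel of width $\delta^2/\sqrt B$. This yields a function $G$ with $1_{\mathcal A}\le G\le1_{\mathcal A^+}$ whose first three derivatives in $x$ have norm at most $D=C(B/\delta^2)^3$. The bounds on $B$ and $D$ do not depend on $C_1$ or $C_2$.

Fix a point $w$. For an increment $s=(s',x)$ with $s'$ a nonnegative integer vector, let $u=\sum_bs_b'$. Let $P_w(s)$ be the second-order Taylor polynomial of $x\mapsto G\{w+(0,x)\}$ plus $\sum_bs_b'\{G(w+\mathbf e_b)-G(w)\}$, where $\mathbf e_b$ is the unit vector of end cell $b$. Checking the cases $u=0$, $u=1$ and $u\ge2$ gives
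\begin{equation}\label{rem}
|G(w+s)-P_w(s)|\le CD\{|x|^3+u|x|+u(u-1)\}.
\end{equation}
For $s=\tilde S_l$, the multinomial moments satisfy
\begin{gather*}
\E u\le C\kappa/J,\qquad\E u(u-1)\le C\kappa^2/J^2,\qquad\E|x|^2\le CB/J,\\
\E u|x|^2\le C\kappa B/J^2,\qquad\E|x|^4\le CB^2\{J^{-2}+(J\eta\kappa)^{-1}\}.
\end{gather*}
There are $L^{O(1)}$ cells, so by \eqref{mom} the same bounds hold for $s=S_l$.

Take $w=\sum_{j<l}S_j+\sum_{j>l}\tilde S_j$, and condition on $\mathcal F_{l-1}$ and $(\tilde S_j)_{j>l}$. By \eqref{mom}, $\E P_w(S_l)$ and $\E P_w(\tilde S_l)$ differ by at most $L^{O(1)}(n^{-1/12}+p^{-c})$. Apply the Cauchy--Schwarz inequality in \eqref{rem} and sum over $l$ to obtain
\[
|\E G(W)-\E G(\tilde W)|\le CD\Big\{B^{3/2}\Big(\frac1J+\frac1{\eta\kappa}\Big)^{1/2}+\kappa\Big(\frac BJ\Big)^{1/2}+\frac{\kappa^2}J\Big\}+o(1).
\]
This is $o(1)$ by the choice of $C_1$ and $C_2$. Thus $\Pr(W\in\mathcal A)\le\Pr(\tilde W\in\mathcal A^+)+o(1)$, uniformly in $\mathcal A$. By the coupling theorem of Strassen (1965), $W$ and $\tilde W$ can be coupled so that with probability $1-o(1)$,
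\begin{equation}\label{g3}
W'=\tilde W',\qquad|W''-\tilde W''|\le\delta^2 .
\end{equation}
Extend this to a coupling of $\xi$ and $\tilde\xi$.

\medskip\noindent\textit{Step 4.} We absorb the error. The map $t(k)=k+\delta\min\{\omega(k),\sqrt{\omega(k)}\}$ is an increasing bijection of $[0,N]$. With probability $1-o(1)$, \eqref{g1} and \eqref{g2} hold for both arrays, \eqref{g3} holds, and neither array has a point within $\delta$ of $0$ or $N$. We show that on this event
\begin{equation}\label{dom}
M(k)\le\tilde M\{t(k)\}\qquad\text{for all }k\in[0,N].
\end{equation}

If $\omega(k)<\delta$, then $M(k)=0$ or $\tilde M\{t(k)\}=N$. Suppose $\omega(k)\ge\delta$ and $[k,t(k)]$ meets an end cell. Then it contains an endpoint of an end cell, and $M=\tilde M$ at all such points.

In the remaining case, $k$ and $t(k)$ lie in the same or adjacent middle cells. At an endpoint $j$ of a middle cell, \eqref{g3} and the Cauchy--Schwarz inequality give $|Z_+(j)-\tilde Z_+(j)|\le1+\delta^2\sqrt{\omega(j)}$. Here we sum over cells from the nearer end of $[0,N]$, and use \eqref{m2} for the means of the end counts. Rounding $k$ and $t(k)$ to integers costs $O(1)$, so \eqref{g1} and \eqref{g2} give
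\[
M(k)-\tilde M\{t(k)\}\le k-t(k)+C\delta^2\sqrt{\omega(k)}\le0 .
\]
This proves \eqref{dom}.

By \eqref{dom}, each order statistic of $t^{-1}(\tilde\xi)$ is at most the corresponding one of $\xi$. Hence $\E\phi(\xi)\le\E\phi\{t^{-1}(\tilde\xi)\}+o(1)$, uniformly in $\phi$. The variables $t^{-1}(\tilde\xi_e)$ are i.i.d.\ with density $t'/N$. The $\chi^2$-divergence of their joint law from that of $\tilde\xi$ is therefore at most
\[
\exp\Big\{\int_0^N(t'-1)^2\Big\}-1\le\exp(C\delta^2L)-1\to0 .
\]
So $\E\phi(\xi)\le\E\phi(\tilde\xi)+o(1)$. The same argument with $k-\delta\min\{\omega(k),\sqrt{\omega(k)}\}$ in place of $t(k)$ gives the reverse inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
The bound on $\sigma$ is in Lemma \ref{l6}. Passing to a subsequence, assume $\sigma(n,R)\to\sigma$. Theorem \ref{t1} applies to both $R$ and $I_p$. So it suffices to consider $N$ i.i.d.\ observations $y_e$, drawn either from the null law of $|Y_e|$ or from the law with relative density $\bar\ell$.

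By Lemma \ref{l6}(i), conditioning both laws on $[0,\tau]$ changes their $N$-fold products by $o(1)$ in total variation. The conditioned laws have density ratio $1+a=\{1+o(N^{-1})\}\bar\ell$. By Lemma \ref{l6}, under the conditioned null law,
\begin{equation}\label{lan}
\E a=0,\qquad\sup|a|\to0,\qquad N\E(a-\bar g+1)^2\to0,\qquad N\E a^2\to\sigma^2 .
\end{equation}
The log likelihood ratio is thus $\sum_ea(y_e)-\sigma^2/2+o_p(1)$, and it converges in law to $N(-\sigma^2/2,\sigma^2)$. Le Cam's third lemma and the Neyman--Pearson lemma give $\limsup\beta^*\le\Phi(\sigma-z_\alpha)$.

If $\sigma=0$, the constant test attains this bound. If $\sigma>0$, reject for large values of $\sum_e\bar g\{\min(y_e,\tau)\}$. This test is monotone, and by \eqref{lan} its statistic differs from $\sum_ea(y_e)$ by a constant plus $o_p(1)$. At asymptotic level $\alpha'<\alpha$ its power tends to $\Phi(\sigma-z_{\alpha'})$. Let $\alpha'\uparrow\alpha$.
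\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
If $\beta^*(n,R)\to1$, then Theorem \ref{t2}, applied along subsequences, forces $\Psi((1+\varepsilon/2)n,R)\to\infty$. So (ii) follows from (i).

For (i), rescale $T_k$ and $b_i$ so that $T_k$ is the sum of the $k$ largest $Y_e^2$. Choose $\lambda\in(0.9,1)$ with $\lambda^4>1-\varepsilon$. Then
\begin{equation}\label{div}
p^{-1}\sum_e\{e^{h(\lambda^2|\theta_e|)}-1\}\to\infty .
\end{equation}
By passing to subsequences, it suffices to treat three cases.

\medskip\noindent\textit{Case 1: $\max_e|\theta_e|\ge\tau/\lambda$.} We use $T_1$, whose level is of order $L^{-2}$. Under $H_0$, Lemma \ref{l1} gives $\Pr(T_1>\tau^2/\lambda)\le p^{-c}$, so the critical value is at most $\tau^2/\lambda$. Regressing one column on another shows that, for $|\rho|<1$,
\[
\hat\rho/\sqrt{1-\hat\rho^2}\ \stackrel d=\ \big(Z+\chi_d\,\rho/\sqrt{1-\rho^2}\big)/\chi_{d-1},
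\]
with independent normal and chi variables. So $Y_e$ is stochastically increasing in $\theta_e$, and equals $\theta_e+O_p(1)$ at $\theta_e=\tau/\lambda$. Hence $T_1>\tau^2/\lambda$ with probability tending to one. If some $|\rho_e|=1$, this is trivial.

In the other two cases $\max_e|\theta_e|\le\tau/\lambda\le3\sqrt L$, so Lemma \ref{l3} is available.

\medskip\noindent\textit{Case 2: $U/p\to\infty$.} We use $T_N$. Under $H_0$ it has mean $N$ and variance $O(p^2)$, so $b_0\le N+Cp$. Lemma \ref{l1} gives $\E Y_e^2=1+\theta_e^2\{1+O(n^{-1/5})\}$; for $|\theta_e|\le1$ this uses Schwarz's lemma on $|\theta|\le2$. Thus $\E T_N=N+\{1+o(1)\}U$. Lemma \ref{l3}, applied to the weak and the strong pairs, gives
\[
\var(T_N)\le C(p^2+LU+n^{-1/6}L^2U^2)=o(U^2).
\]
Chebyshev's inequality settles this case.

\medskip\noindent\textit{Case 3: $U=O(p)$.} We first choose $k$. Let $\mathcal S_j=\{e:j\le|\theta_e|<j+1\}$. Each fixed $j$ contributes $O(1)$ to \eqref{div}. For large $j$ and $e\in\mathcal S_j$, we have $\lambda j\le\tau$, and \eqref{h} gives $h(\lambda^2|\theta_e|)\le h(\lambda j)-2cj^2$. Since $\sum_je^{-cj^2}<\infty$, there is a sequence $j=j_n\to\infty$ with $|\mathcal S_j|e^{h(\lambda j)}\ge pe^{cj^2}$.

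Let $y=(1-\varepsilon')\min(2\lambda j,\tau)$, where $\varepsilon'>0$ is a small constant. Then $y\asymp j$. The last formula in \eqref{h} gives, with a smaller $c$,
\begin{equation}\label{sig}
|\mathcal S_j|\exp\{y^2/4-(y-j)_+^2/2\}\ge pe^{cj^2}.
\end{equation}
Choose $k=k_i$ within a factor $2$ of $N\Pr_{H_0}(|Y_e|>y)$, and define $t$ by $N\Pr_{H_0}(Y_e^2>t)=k$. By Lemma \ref{l1},
\[
t=y^2+O(1),\qquad i\le Cj^2,\qquad p^c\le k\le Cp^2e^{-y^2/2}.
\]
Put $f(x)=(x^2-t)_+$ and $r=\lceil j^3\sqrt k\rceil=o(k)$. We always have $T_k\le kt+\sum_ef(Y_e)$, and the sum has null variance $O(k)$. Chebyshev's inequality gives
\begin{equation}\label{crit}
b_i\le kt+N\E_{H_0}f(Y_e)+Cj^2\sqrt k .
\end{equation}

We now bound $T_k$ from below under $R$. By Lemma \ref{l1} and \eqref{sig}, the number of $e\in\mathcal S_j$ with $Y_e^2>t+1$ has mean at least $e^{cj^2-Cj}\sqrt k$. By Lemma \ref{l3}(ii), it is at least $r$ with probability tending to one.

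The other $k-r$ terms will come from $\mathcal B=\{e:|\theta_e|\le1\}$, which omits $O(p)$ pairs. Let $f_1$ be either $f$ or the indicator of $x^2>t+a$, for a fixed real $a$. By Lemma \ref{l1} and H\"older's inequality, $\E f_1(Y_e)$ and $\E f_1^2(Y_e)$ are $O\{(k/N)^{3/4}\}$ on the complex disc $|\theta_e|\le2$. By Schwarz's lemma, their sums over $\mathcal B$ differ from $N$ times their null values by $O\{p(k/N)^{3/4}\}=O(\sqrt k)$. The strong pairs of $\mathcal B$ have total mean $O(L\sqrt k)$. Lemma \ref{l3} therefore gives
\[
\sum_{e\in\mathcal B}f_1(Y_e)=N\E_{H_0}f_1(Y_e)+O_p(\sqrt k).
\]
In particular, $\mathcal B$ has $k'=k+O_p(\sqrt k)$ values $Y_e^2$ above $t$, and $\{e^{-a/2}+o_p(1)\}k$ values above $t+a$. Its $(k-r)$th largest value is thus $\hat t=t+o_p(1)$. The $k-r$ largest values of $Y_e^2-t$ in $\mathcal B$ sum to at least $\sum_{\mathcal B}f(Y_e)-|k'-k+r|\,|\hat t-t|$. Adding $r$ terms from $\mathcal S_j$, we obtain
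\[
T_k\ge kt+N\E_{H_0}f(Y_e)+r-o_p(r).
\]
Since $j^2\sqrt k=o(r)$, this exceeds \eqref{crit} with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
We mix nearly orthogonal alternatives, as is usual in lower bounds for adaptation (Ingster and Suslina, 2003). Fix $A>0$ and constants $\mu_1<\cdots<\mu_m$. Let $R^{(i)}$ have $\lfloor A\sqrt N/(\cosh\mu_i^2-1)^{1/2}\rfloor$ disjoint pairs with correlation $\mu_i/\sqrt n$, and no other nonzero correlations. This is possible if $\mu_1$ is large.

These matrices satisfy the hypothesis of Theorem \ref{t1} at both sample sizes. Since $\int(g_\mu-1)(g_{\mu'}-1)\gamma=\cosh(\mu\mu')-1$, we have $\sigma\to A$ at both. In particular $\beta^*(n,R^{(i)})\to\Phi(A-z_\alpha)$.

At the larger sample size, pass to the conditioned i.i.d.\ experiments of the proof of Theorem \ref{t2}. By \eqref{lan}, the $\chi^2$-divergence of the uniform mixture of the $m$ alternatives from the null tends to
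\[
\frac1{m^2}\sum_{i,j}\exp(A^2r_{ij})-1,\qquad r_{ij}=\frac{\cosh(\mu_i\mu_j)-1}{\{(\cosh\mu_i^2-1)(\cosh\mu_j^2-1)\}^{1/2}} .
\]
For $i\ne j$, $r_{ij}\to0$ as $|\mu_i-\mu_j|\to\infty$. Taking $m$ large and the $\mu_i$ far apart makes the limit at most $A^{-2}$. By Theorem \ref{t1}, $\min_i\E_{R^{(i)}}\phi_n\le\alpha+A^{-1}+o(1)$. A diagonal argument, with $A\to\infty$ slowly, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}

\begin{proof}
Write $\Psi(x)=\Psi(x,R)$. This function is nondecreasing, less than $1$ for $x<n^*$, and at least $1$ for $x>n^*$. By \eqref{h}, $h(\sqrt a\,t)\ge(a/2)h(t)$ for $a\ge2$. Convexity of the exponential then gives, term by term,
\begin{equation}\label{scale}
\Psi(ax)\ge(a/2)\Psi(x),\qquad a\ge2 .
\end{equation}
So $\Psi(2n)\to0$ if $n/n^*\to0$, and $\Psi(n/2)\to\infty$ if $n/n^*\to\infty$. Theorems \ref{t2} and \ref{t3} give (i).

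For (ii), fix $0<a<a'$ and $T>0$. Split the sum defining $\Psi(an^*)$ according to whether $\sqrt{an^*}|\rho_e|\le T$. By \eqref{h},
\[
\Psi(an^*)\le C_T\,an^*p^{-1}\sum_e\rho_e^2+e^{-cT^2}\Psi(a'n^*),
\]
where $c$ depends only on $a'/a$. The first term is $o(1)$, and $T$ is arbitrary. Taking $a<a'<1$ shows that $\Psi(an^*)\to0$ for every $a<1$. Taking $1<a<a'$ shows that $\Psi(a'n^*)\to\infty$ for every $a'>1$. Theorems \ref{t2} and \ref{t3} now give (ii).
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arias-Castro, E., S. Bubeck, and G. Lugosi (2015). Detecting positive correlations in a multivariate sample. \emph{Bernoulli} 21, 209--241.

Bubeck, S., J. Ding, R. Eldan, and M. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms} 49, 503--532.

Cai, T. T. and T. Jiang (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. \emph{Ann. Statist.} 39, 1496--1525.

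Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.

Cai, T. T. and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60, 2217--2232.

Chen, S. X., B. Guo, and Y. Qiu (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Feng, L., T. Jiang, B. Liu, and W. Xiong (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. \emph{Ann. Statist.} 50, 1124--1143.

Hansen, P. R., W. Ploberger, and C. Tong (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

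Heiny, J., T. Mikosch, and J. Yslas (2021). Point process convergence for the off-diagonal entries of sample covariance matrices. \emph{Ann. Appl. Probab.} 31, 538--560.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.} 14, 865--880.

Jiang, T. and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.

Jiang, T. and T. Pham (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Kock, A. B. and D. Preinerstorfer (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29, 2544--2573.

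Leung, D. and Q.-M. Shao (2019). Asymptotic power of Rao's score test for independence in high dimensions. \emph{Bernoulli} 25, 241--263.

Li, D. and L. Xue (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.

Ma, H., L. Feng, and Z. Wang (2024). Adaptive L-statistics for high dimensional test problem. arXiv:2410.14308.

M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.

Schott, J. R. (2005). Testing for complete independence in high dimensions. \emph{Biometrika} 92, 951--956.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

Zhao, P. and H. Ma (2026). Adaptive L-tests for high dimensional independence. arXiv:2601.19688.

\endgroup
\end{document}
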